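\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}

\title{Exact Excess-Risk Asymptotics for Partial Rereads With Persistent State, Uniformly in Length for Bounded Spans}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rereading one molecule lowers the Bayes risk of its canonical content to a floor set by a persistent state. Ni, Dong, and Akan gave an achievable exponent for the excess over this floor, and a regret theorem of Park and Lee identifies the optimal exponent. We determine the excess itself up to a factor \(1+o(1)\). For finite state and pass alphabets, \(K\) conditionally i.i.d. passes, and a continuous loss on a compact action set, it either vanishes or equals \((A_K+o(1))K^{-m/2}e^{-KC}\), with an explicit integer \(m\) and an explicit bounded prefactor \(A_K\) that stays away from zero. Tied actions, unequal supports, and lattice likelihoods are allowed. We then treat i.i.d. sites and uniformly placed passes of bounded span, with bounded endpoint noise and an identifiable read channel that may insert, delete, and duplicate. In this model we obtain exact asymptotics at every site as \(K/L\to\infty\), uniformly over all sufficiently large lengths \(L\). They locate, to within \(o(L)\), the number of passes at which the total excess risk crosses a fixed level. With exact endpoints, unique actions, common supports, and maximal span at least two, the fixed-length exponent is set by the ends of the molecule and is strictly smaller than the interior exponent.
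\end{abstract}

\begin{IEEEkeywords}
Bayes risk, exact asymptotics, nanopore protein sequencing, persistent-state channels, repeated observations.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{n} error exponent describes repeated measurement of an object of fixed size. It leaves the risk undetermined by a subexponential factor, and that factor may grow rapidly with the object. Both effects matter when a long molecule is read in short, imperfectly synchronized pieces.

Nanopores can reread a single protein \cite{Brinkerhoff,Motone}. Ni, Dong, and Akan \cite{NDA} model such rereads by a canonical sequence, a readout state that persists across passes, and pass-local coverage and synchronization. They identify the limiting posterior. Assuming unique Bayes actions, they show that sitewise excess risk decays with exponent at least \(C^W_{\rm dec}\), the least Chernoff information between states that call for different actions \cite[Thm.~3 and Cor.~1]{NDA}. They give no converse.

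The closest general result is that of Park and Lee \cite{ParkLee}. For finitely many states and actions, they prove that the optimal regret exponent is the least multivariate Chernoff information of a set of states with no common optimal action. Their proof reduces the problem to hypothesis exclusion \cite{MNW}. It already supplies the exponent-level converse to \cite{NDA}, including ties, and we do not claim that converse. Posterior entropy has a pairwise Chernoff exponent \cite{KanayaHan,RW}, and the multi-letter estimate in \cite[Cor.~V.1]{RW} has an error term of order \(\log K+L\) in the exponent. Prefactors are classical for two hypotheses \cite{BahadurRao,ChoiratSeri} and for multidimensional deviations under regularity conditions \cite{Iltis}. Recent multiple-testing bounds are sharp up to constant factors \cite{ChengLiu}. First-order recovery thresholds are known for local measurements at known positions \cite{CKST}.

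We add two results. Theorem~\ref{thm:fixed} gives the exact asymptotics at fixed length, with no uniqueness, support, nonlattice, or nondegeneracy assumption. Theorem~\ref{thm:uniform} makes them uniform in length for i.i.d. sites and bounded spans, although the number of states grows exponentially and the reads have synchronization errors. Its consequences include a pass budget accurate to \(o(L)\) and, under further assumptions, a strict gap between end and interior exponents. Table~\ref{tab:scope} compares the scopes.

The proofs use the bottleneck comparison of \cite{ParkLee,EF}, exponential tilting \cite{BahadurRao}, the Fourier method for local limit theorems \cite{Stone,Breiman}, and the cluster swap of disagreement percolation \cite{vdB}. One new step is a limit formula in which competing states separate on linear, diffusive, and bounded scales. The other shows that revealing all states outside a window of fixed size changes the excess risk only by a factor \(1+o(1)\).

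\begin{table*}[!t]
\caption{Precision of excess-risk results}
\label{tab:scope}
\centering
\footnotesize
\begin{tabular}{p{0.17\textwidth}p{0.44\textwidth}p{0.30\textwidth}}
\toprule
Result & Setting & Conclusion \\
\midrule
Ni, Dong, and Akan \cite{NDA} & Fixed length, finite alphabets, zero--one loss, unique actions & Achievable exponent \\
Park and Lee \cite{ParkLee} & Fixed finite state and action sets, general observations & Optimal exponent \\
Theorem~\ref{thm:fixed} & Fixed length, finite alphabets, continuous loss on a compact action set & Excess risk up to \(1+o(1)\) \\
Theorem~\ref{thm:uniform} & Same losses, bounded-span model (A1)--(A3) & Excess risk up to \(1+o(1)\), uniformly in site and large length \\
\bottomrule
\end{tabular}
\end{table*}

\section{Channel Model}
\label{sec:model}
\subsection{Compound passes and excess risk}
As in \cite{NDA}, canonical content \(X_{1:L}\) generates a persistent state \(U_{1:L}\). Given that state, passes \(D_1,D_2,\ldots\) are independent and identically distributed (i.i.d.) on a finite alphabet \(\cD\), independently of \(X_{1:L}\). Merging states with the same pass law gives a class \(V\) in a finite set \(\cV\), with probabilities \(p_c>0\) and distinct pass laws \(W_c\). Logarithms are natural.

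Fix a site \(i\). The receiver chooses an action in a compact metric space \(\cA\) and pays a real loss \(\ell(X_i,a)\) that is continuous in \(a\). Put \(\ell_c(a)=\EE[\ell(X_i,a)\mid V=c]\) and
\begin{align}
r_c(a)&=p_c\Big[\ell_c(a)-\min_{a'\in\cA}\ell_c(a')\Big],\nonumber\\
\Phi(w)&=\min_{a\in\cA}\sum_{c\in\cV}r_c(a)w_c,\qquad w\in[0,\infty]^{\cV},
\label{eq:phi}
\end{align}
with \(0\cdot\infty=0\). The Bayes risk from \(K\) passes exceeds the risk with \(V\) observed by
\begin{equation}
\Delta_K=\sum_{\boldsymbol d\in\cD^K}\Phi(w(\boldsymbol d)),\qquad
w_c(\boldsymbol d)=\prod_{k=1}^KW_c(d_k).
\label{eq:excess}
\end{equation}
For zero--one loss, the site average of \(\Delta_K\) is the excess Bayes risk in \cite[Cor.~1]{NDA}. List decoding and the Brier score also fit \eqref{eq:phi}. So does negative log-likelihood (NLL) when all laws \(p(X_i=\cdot\mid V=c)\) are strictly positive. In that case take \(\cA\) to be their convex hull, which contains every posterior.

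\subsection{Bounded-span partial rereads}
To let \(L\) vary, we fix the following family.
\begin{itemize}
\item[(A1)] The pairs \((X_i,U_i)\) are i.i.d. on a finite alphabet, and \(\cU\) is the support of \(U_i\). No action is optimal for all values of \(U_i\).
\item[(A2)] A pass covers the interval \(I\subseteq\{1,\ldots,L\}\) with probability \(\nu_{|I|}/Z_L\), independently of the molecule. Here \(\nu\) is a law on \(\{1,\ldots,s\}\) with \(\nu_s>0\), \(L\ge s\), and \(Z_L=\sum_k\nu_k(L-k+1)\). The reported endpoints \(e=(e_1,e_2)\) are those of \(I\) plus independent offsets with a law \(g\) on \(\{-o,\ldots,o\}\), without clipping.
\item[(A3)] The pass is \(D=(e,y)\). Given \(I\) and the state, \(y\) is drawn independently of the offsets from a finite-alphabet law \(P(\cdot\mid u_I)\) that depends only on the covered string. Distinct strings of length \(s\) have distinct laws.
\end{itemize}
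The target channel of \cite{NDA} is the \(L=24\) member of such a family, with \(s=24\), \(o=2\), and \(\nu_k\) proportional to the probability of span \(k\) divided by \(25-k\). Condition (A3) holds there because an output of maximal length fixes the alignment \cite[Sec.~IV-B]{NDA}.

Two properties are used repeatedly. First, given \(e\), the covered interval lies in \([e_1-o,e_1+o+s-1]\). Thus \(W_u(e,y)\) depends on at most
\begin{equation}
M=s+2o
\end{equation}
consecutive sites. Second, call a pass \emph{pinned} if it has span \(s\), the smallest possible left offset, and the largest possible right offset. Pinned passes are exactly those that maximize \(e_2-e_1\), so their endpoints reveal \(I\). In particular \(V=U_{1:L}\).

Write \(\Delta_{K,L,i}\) for \eqref{eq:excess} in this family, and let
\[
\bar r(u,a)=\EE[\ell(X_i,a)\mid U_i=u]-\min_{a'}\EE[\ell(X_i,a')\mid U_i=u],
\]
with maximum \(r_{\max}\). Then \(\Delta_{K,L,i}\) is the minimum of \(\EE\bar r(U_i,\widehat a)\) over all receivers \(\widehat a\).

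\section{Reliability Analysis}
\label{sec:analysis}
\subsection{Exact asymptotics at fixed length}
Following \cite{ParkLee}, call \(S\subseteq\cV\) \emph{incompatible} if no action has \(r_c(a)=0\) for all \(c\in S\). Let \(\cI\) be the family of minimal incompatible sets. For \(S\in\cI\), put \(\Omega_S=\bigcap_{c\in S}\operatorname{supp}W_c\) and
\begin{equation}
\Lambda_S(\alpha)=\sum_{d\in\Omega_S}\prod_{c\in S}W_c(d)^{\alpha_c},\quad
C_S=-\log\min_\alpha\Lambda_S(\alpha),
\end{equation}
where \(\alpha\) ranges over probability vectors on \(S\). Each \(S\) contains at least two distinct laws, so \(C_S>0\). If \(\Omega_S\ne\varnothing\), a minimizer defines on \(\Omega_S\)
\begin{equation}
Q_S=e^{C_S}\prod_{c\in S}W_c^{\alpha_c},\qquad
\xi_c=\log\frac{W_c}{Q_S}+C_S\quad(c\in\cV).
\label{eq:tilt}
\end{equation}
Let \(S^\circ\) be the union of the supports of all minimizers.

\begin{lemma}[Tilted law]
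\label{lem:tilt}
The law \(Q_S\) does not depend on the minimizer. A probability vector \(\alpha\) is a minimizer exactly when \(\sum_{c\in S}\alpha_c\xi_c=0\) on \(\Omega_S\), and some minimizer has support \(S^\circ\). Moreover \(\EE_{Q_S}\xi_c\ge0\) for \(c\in S\), with equality on \(S^\circ\).
\end{lemma}

Define \(\cL_S=\operatorname{span}\{\xi_c:c\in S^\circ\}\) and \(m_S=\dim\cL_S\le|S|-1\), and set
\begin{equation}
C=\min_{S\in\cI}C_S,\qquad m=\min\{m_S:C_S=C\}.
\end{equation}
Call \(S\) \emph{dominant} if \((C_S,m_S)=(C,m)\). Let \(\cP\) be the set of distinct pairs \((Q_S,\cL_S)\) arising from dominant sets.

For \((Q,\cL)\in\cP\), choose an orthonormal basis \((1,\eta,\zeta)\) of \(L^2(Q)\), where \(\eta=(\eta_1,\ldots,\eta_m)\) spans \(\cL\) and \(\zeta\) collects the remaining functions. If \(W_c\) is positive on the support of \(Q\), expand
\begin{equation}
\xi_c=\mu_c+\beta_c\cdot\eta+b_c\cdot\zeta.
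\label{eq:coords}
\end{equation}
Otherwise set \(\mu_c=-\infty\), \(\beta_c=0\), and \(b_c=0\). Define
\begin{align}
w^K_c(y,z)&=\exp\big(K\mu_c+\sqrt K\,b_c\cdot z+\beta_c\cdot y\big),\nonumber\\
\omega_c(y,z)&=\lim_{K\to\infty}w^K_c(y,z)\in[0,\infty].
\label{eq:omega}
\end{align}
For almost every \(z\), \(\omega_c=e^{\beta_c\cdot y}\) when \(\xi_c\in\cL\), and every other class has weight \(0\) or \(\infty\).

Let \(\Gamma\) be the closed subgroup of \(\RR^m\) generated by the differences \(\eta(d)-\eta(d')\). It spans \(\RR^m\) because \(\eta\) has identity covariance, so \(\RR^m/\Gamma\) is compact. Let \(\sigma_\tau\) be Haar measure on the coset \(\tau+\Gamma\), normalized so that its average over \(\tau\) is Lebesgue measure. Put \(\tau_K=K\eta(d_0)\bmod\Gamma\) for any \(d_0\) in the support of \(Q\). For \(m=0\), \(\sigma_\tau\) is a unit point mass. Finally, let \(G\) be a standard Gaussian vector with the dimension of \(\zeta\).

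\begin{theorem}[Exact excess risk]
\label{thm:fixed}
Assume the model of Section~\ref{sec:model}-A. If no \(S\in\cI\) has \(\Omega_S\ne\varnothing\), then \(\Delta_K=0\) for \(K\ge1\). Otherwise
\begin{equation}
\Delta_K=(A_K+o(1))\,K^{-m/2}e^{-KC},
\label{eq:main}
\end{equation}
where
\begin{equation}
A_K=\frac1{(2\pi)^{m/2}}\sum_{(Q,\cL)\in\cP}\int\EE\,\Phi(\omega(y,G))\,\sigma_{\tau_K}(dy)
\label{eq:prefactor}
\end{equation}
and \(0<\inf_KA_K\le\sup_KA_K<\infty\). If some outcome has the same positive probability under every class, then \(A_K\) does not depend on \(K\).
\end{theorem}

The power \(m\) counts the independent log-likelihood ratios that must stay bounded for regret to occur at the dominant scale. Ratios that can fluctuate on the scale \(\sqrt K\) affect only the Gaussian expectation in \eqref{eq:prefactor}.

\begin{corollary}[Unique actions]
\label{cor:unique}
Suppose each class has a unique optimal action \(a(c)\), and these actions are not all equal. Then \(C\) is the least Chernoff information of a pair with different actions. If \(C<\infty\), then \(m\in\{0,1\}\), and the two-stage receiver \(a(\widehat V_K)\), with \(\widehat V_K\) a maximum a posteriori class, has excess risk \(\Theta(K^{-m/2}e^{-KC})\). If the \(W_c\) have a common support, then \(m=1\) and
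\begin{multline}
A_K=\sum_{\{c,c'\}}\frac1{\sqrt{2\pi v}}\int\min_{a}\big[r_c(a)e^{-tz}\\
+r_{c'}(a)e^{(1-t)z}\big]\,\sigma(dz).
\label{eq:pair}
\end{multline}
The sum is over pairs with different actions that attain \(C\). For each pair, \(t\) minimizes \(\sum_dW_c(d)^{1-t}W_{c'}(d)^t\), \(\iota=\log(W_{c'}/W_c)\), and \(v=\EE_Q\iota^2\). If the differences of \(\iota\) generate a lattice \(\delta\mathbb Z\), then \(\sigma\) is \(\delta\) times counting measure on \(K\iota(d_0)+\delta\mathbb Z\). Otherwise \(\sigma\) is Lebesgue measure.
\end{corollary}

In a site average, the sites with the smallest \(C\), and then the smallest \(m\), dominate. For zero--one loss, that smallest \(C\) is \(C^W_{\rm dec}\).

\subsection{Exact asymptotics uniformly in length}
Theorem~\ref{thm:fixed} gives no control as the number of states grows. Under (A1)--(A3), let \(g_-\) and \(g_+\) be the masses of the smallest and largest possible offsets. Let \(H>0\) be the minimum of \(1-\sum_y\sqrt{P(y\mid u)P(y\mid u')}\) over distinct strings of length \(s\). Set
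\begin{equation}
\varepsilon=\frac{\nu_sg_-g_+H}{s},\quad
R=M\Big\lceil\frac{2s}{\varepsilon}\Big\rceil,\quad
\rho=R+2M.
\label{eq:radius}
\end{equation}
The \emph{type} of site \(i\) is \(j=(\min\{i-1,\rho\},\min\{L-i,\rho\})\). For \(L>2\rho\) there are \(2\rho+1\) types, and all but \(2\rho\) sites have the interior type \(\star=(\rho,\rho)\).

\begin{theorem}[Length-uniform excess risk]
\label{thm:uniform}
Assume (A1)--(A3). For each type \(j\) there are constants \(B_j>0\), \(\gamma_j>0\), and an integer \(m_j\ge0\), independent of \(K\) and \(L\), such that
\begin{equation}
\Delta_{K,L,i}=(1+o(1))B_j\Big(\frac{Z_L-\gamma_j}{K}\Big)^{m_j/2}\Big(1-\frac{\gamma_j}{Z_L}\Big)^{K}
\label{eq:uniform}
\end{equation}
as \(K/L\to\infty\), uniformly over all \(L>2\rho\) and all sites \(i\), where \(j\) is the type of \(i\). Applying Theorem~\ref{thm:fixed} to a site of type \(j\) at any one length \(L>2\rho\) gives the constants:
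\begin{align}
\gamma_j&=Z_L(1-e^{-C}),\qquad m_j=m,\nonumber\\
B_j&=(Z_L-\gamma_j)^{-m/2}\lim_{K\to\infty}A_K.
\label{eq:identify}
\end{align}
In addition, for all \(K\ge1\), \(L\ge s\), and \(i\),
\begin{equation}
\Delta_{K,L,i}\le4r_{\max}M|\cU|\,e^{-\varepsilon K/Z_L}.
\label{eq:nonasymptotic}
\end{equation}
\end{theorem}

No relation between \(L\) and the depth \(K/L\) is required. In particular, \(L\) may be so large that the state sequence is almost surely decoded wrongly somewhere in the limit.

\begin{corollary}[Long molecules]
\label{cor:long}
Assume (A1)--(A3), and put \(\gamma_{\min}=\min_j\gamma_j\).

(a) If \(L\to\infty\) and, for a fixed real \(x\),
\begin{equation}
K=\frac{L}{\gamma_\star}\Big[\log L-\frac{m_\star}{2}\log\log L+x+o(1)\Big],
\label{eq:budget}
\end{equation}
then \(\sum_{i=1}^L\Delta_{K,L,i}\to B_\star\gamma_\star^{m_\star/2}e^{-x}\).

(b) Suppose each value of \(U_i\) has a unique optimal action and the support of \(P(\cdot\mid u_I)\) depends only on \(|I|\). Then every \(m_j\) equals one. For each \(L>2\rho\), the site-averaged excess risk has exponent \(-\log(1-\gamma_{\min}/Z_L)\). If also the endpoints are exact and \(s\ge2\), then \(\gamma_{\min}<\gamma_\star\).
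\end{corollary}

Bayes risk is nonincreasing in \(K\), so (a) locates the crossing of any fixed positive level to within \(o(L)\) passes. For zero--one loss, (b) gives \(LC^W_{\rm dec}\to\gamma_{\min}\). If instead \(L\to\infty\) first with \(K/L\to\lambda\), then \eqref{eq:uniform} shows that the upper and lower limits of the site average are \((1+o(1))B_\star\lambda^{-m_\star/2}e^{-\gamma_\star\lambda}\) as \(\lambda\to\infty\). When \(\gamma_{\min}<\gamma_\star\), the two orders of limits give different exponents.

\section{Analytical Evaluation}
\subsection{The nanopore target channel}
In the target channel of \cite{NDA}, the emission rows are positive and distinct. At both deviation probabilities studied there, \(p(X_i=\cdot\mid U_i=u)\) is positive with unique mode \(u\). A fully deleted pass has positive, state-independent probability. Theorem~\ref{thm:fixed} and Corollary~\ref{cor:unique} therefore show that excess sitewise error and excess NLL each have the form
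\[
(A+o(1))K^{-1/2}e^{-KC^W_{\rm dec}}.
\]
The constant \(A>0\) depends on the loss and is a site average of the dominant terms \eqref{eq:pair}.

\subsection{Ties and oscillation}
Take \(L=1\) and zero--one loss. Let \(U\) be uniform on \(n\ge2\) symbols and \(X\) uniform on the other \(n-1\). A pass equals \(U\) with probability \(p_1\) and each other symbol with probability \(p_0\), where \(0<p_0<p_1\). Put \(x=(p_0/p_1)^{1/n}\). The only incompatible set is \(\cV\). Lemma~\ref{lem:tilt} and symmetry give a uniform \(Q\), \(e^{-C}=np_0/x\), and \(m=n-1\).

If \(N_u\) counts symbol \(u\), then \eqref{eq:excess} reads
\[
\Delta_K=\frac{e^{-KC}}{n(n-1)}\,\EE_Q\,x^{K-n\min_uN_u}.
\]
For \(0\le k\le K\) with \(k\equiv K\pmod n\), the number of count vectors with \(K-n\min_uN_u=k\) is the coefficient of \(z^k\) in \((1-z^n)/(1-z)^n\). Stirling's formula and dominated convergence yield, up to \(o(1)\),
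\begin{equation}
A_K=\frac{n^{n/2-2}(1-x^n)}{(n-1)(2\pi)^{(n-1)/2}}\sum_{\varpi^n=1}\frac{\varpi^{-K}}{(1-\varpi x)^n}.
\end{equation}
This sequence has least period \(n\). Thus every positive integer \(m\) occurs, and \(A_K\) need not converge.

\subsection{Size of the end effect}
Suppose every pass has span \(s\), exact endpoints, and no synchronization errors. Let the emission rows be positive and distinct and the actions unique, with single-site exponent \(C_{\rm dec}\). In \eqref{eq:gamma_exact} below, a difference at a second site can only increase the objective. Hence \(\gamma_j\) is \(1-e^{-C_{\rm dec}}\) times the number of length-\(s\) intervals covering the site, and \(\gamma_\star=s\gamma_{\min}\). The fixed-length exponent then understates the interior exponent by the full read span.

\section{Discussion and Limitations}
Theorem~\ref{thm:fixed} applies to every finite prior and pass law, but its remainder is not uniform in the model. Theorem~\ref{thm:uniform} supplies uniformity in length under (A1)--(A3). It does not cover dependent sites, correlated passes, or spans that grow with \(L\).

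The radius \eqref{eq:radius} is conservative. At the length \(L=24\) used in \cite{NDA}, the applicable statements are Theorem~\ref{thm:fixed} and \eqref{eq:nonasymptotic}. The constants \eqref{eq:identify} come from one finite problem, but we give no efficient method for evaluating them. The strict inequality \(\gamma_{\min}<\gamma_\star\) is proved only for exact endpoints.

\section{Conclusion}
At fixed length and with finite alphabets, nonzero excess Bayes risk is determined up to \(1+o(1)\) by a Chernoff exponent, a rank, and a Gaussian--Haar integral. For i.i.d. sites and bounded-span rereads satisfying (A1)--(A3), one finite length determines these asymptotics at every site of every longer molecule. The interior constants set the pass budget of a long molecule to within \(o(L)\).

\appendices
\section{Proofs at Fixed Length}
\paragraph{Proof of Lemma~\ref{lem:tilt}}
Form \(Q\) and \(\xi\) from one minimizer \(\alpha\). Then \(\sum_c\alpha_c\xi_c=0\), and every probability vector \(\alpha'\) satisfies
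\[
\Lambda_S(\alpha')=e^{-C_S}\,\EE_Q\exp\Big(\sum_c\alpha'_c\xi_c\Big).
\]
Differentiating from \(\alpha\) toward the vertex \(c\) gives \(\EE_Q\xi_c\ge0\). By Jensen's inequality, \(\alpha'\) is therefore a minimizer exactly when \(\sum_c\alpha'_c\xi_c\) vanishes identically. It then defines the same \(Q\). Averaging minimizers gives one with support \(S^\circ\). Taking expectations in its relation gives \(\EE_Q\xi_c=0\) on \(S^\circ\).

\medskip
The next lemma extends the bottleneck comparison of \cite{ParkLee} to compact action sets and infinite weights. Put \(\Psi(w)=\sum_{S\in\cI}\min_{c\in S}w_c\).

\begin{lemma}
\label{lem:phi}
There are constants \(k_\pm>0\) such that \(k_-\Psi\le\Phi\le k_+\Psi\) on \([0,\infty]^\cV\). The function \(\Phi\) is continuous at each point where \(\Psi<\infty\).
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:phi}}
For \(S\in\cI\), compactness gives \(\min_a\sum_{c\in S}r_c(a)>0\), which proves the lower bound. If \(\Psi(w)<\infty\), the set \(\{c:w_c>\Psi(w)\}\) contains no member of \(\cI\). Some action has zero regret on that set, so \(\Phi(w)\le\Psi(w)\max_a\sum_cr_c(a)\).

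The objective in \eqref{eq:phi} is lower semicontinuous in \((w,a)\). Since \(\cA\) is compact, the minimum is attained and \(\Phi\) is lower semicontinuous. If \(\Phi(w)<\infty\), a minimizing action has \(r_c(a)=0\) whenever \(w_c=\infty\). Its objective is continuous at \(w\), which gives upper semicontinuity.

\medskip
We also need a joint local and central limit theorem. It follows the method of \cite{Stone,Breiman}. With \(\operatorname{sinc}t=(\sin t)/t\), let
\[
h(y)=\prod_{k=1}^m\big[\operatorname{sinc}^2y_k+\operatorname{sinc}^2(y_k+\pi/2)\big].
\]
This function lies between positive multiples of \(\prod_k(1+y_k^2)^{-1}\), and its Fourier transform has compact support. For i.i.d. \(D_k\sim Q\), put \(Y_K=\sum_{k\le K}\eta(D_k)\) and \(G_K=K^{-1/2}\sum_{k\le K}\zeta(D_k)\).

\begin{lemma}
\label{lem:llt}
Along any sequence \(K\to\infty\) with \(\tau_K\to\tau\), the finite measures
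\[
(2\pi K)^{m/2}h(y)\Pr\{Y_K\in dy,\ G_K\in dz\}
\]
converge weakly to \(h(y)\sigma_\tau(dy)\Pr\{G\in dz\}\).
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:llt}}
For \(m=0\) this is the central limit theorem. Otherwise fix frequencies \(v,v'\). Put \(\varphi(y)=h(y)e^{\ii v\cdot y}\), \(\widehat\varphi(t)=\int\varphi(y)e^{-\ii t\cdot y}dy\), and \(\chi(t,t')=\EE_Qe^{\ii t\cdot\eta+\ii t'\cdot\zeta}\). Fourier inversion gives
\[
\EE\big[\varphi(Y_K)e^{\ii v'\cdot G_K}\big]
=\frac1{(2\pi)^m}\int\widehat\varphi(t)\,\chi\Big(t,\frac{v'}{\sqrt K}\Big)^Kdt.
\]
The set \(\Gamma^\perp=\{t:t\cdot\Gamma\subseteq2\pi\mathbb Z\}\) is discrete, and \(|\chi(t,0)|=1\) exactly on \(\Gamma^\perp\). Since \(\widehat\varphi\) has compact support, the integral outside small fixed balls around \(\Gamma^\perp\) is exponentially small. For \(t_0\in\Gamma^\perp\),
\[
\chi(t_0+t,t')=e^{\ii t_0\cdot\eta(d_0)}\chi(t,t').
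\]
The vector \((\eta,\zeta)\) is centered with identity covariance. Hence \(|\chi(t,t')|\le e^{-(|t|^2+|t'|^2)/4}\) near the origin, and \(\chi(t/\sqrt K,v'/\sqrt K)^K\to e^{-(|t|^2+|v'|^2)/2}\). Rescaling each ball by \(\sqrt K\) and using dominated convergence gives
\begin{multline*}
(2\pi K)^{m/2}\,\EE\big[\varphi(Y_K)e^{\ii v'\cdot G_K}\big]\\
\longrightarrow e^{-|v'|^2/2}\sum_{t_0\in\Gamma^\perp}\widehat\varphi(t_0)e^{\ii t_0\cdot\tau}.
\end{multline*}
The measures \(\sigma_\tau\) give uniformly bounded mass to unit cubes, so \(\tau\mapsto\int\varphi\,d\sigma_\tau\) is continuous on \(\RR^m/\Gamma\). Its Fourier coefficients are the numbers \(\widehat\varphi(t_0)\), of which finitely many are nonzero. The last sum therefore equals \(\int\varphi\,d\sigma_\tau\). L\'evy's continuity theorem completes the proof.

\paragraph{Proof of Theorem~\ref{thm:fixed}}
The first assertion follows from \(\Phi\le k_+\Psi\). The rest has four steps.

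\emph{Step 1: splitting the regret.} Where \(\Psi(w)<\infty\), define
\[
f_S(w)=\frac{\Phi(w)}{\Psi(w)}\min_{c\in S}w_c,
\]
with value zero if \(\Psi(w)=0\). By Lemma~\ref{lem:phi}, \(f_S\) is continuous, \(0\le f_S\le k_+\min_{c\in S}w_c\), and \(\sum_Sf_S=\Phi\). It is also homogeneous of degree one. Write \(\Delta_K=\sum_S\Delta_{K,S}\) accordingly. Only data in \(\Omega_S^K\) contribute to \(\Delta_{K,S}\), so for \(\Omega_S\ne\varnothing\),
\[
\Delta_{K,S}=e^{-KC_S}\,\EE_{Q_S}f_S\Big(\big(e^{\sum_k\xi_c(D_k)}\big)_{c\in\cV}\Big).
\]
Use the coordinates \eqref{eq:coords} for \((Q_S,\cL_S)\), whether or not \(S\) is dominant. The argument of \(f_S\) equals \(w^K(Y_K,G_K)\) whenever every symbol of \(\Omega_S\) occurs. That event fails with exponentially small probability.

For \(c\in S^\circ\), we have \(\mu_c=0\) and \(b_c=0\). The corresponding \(\beta_c\) span \(\RR^{m_S}\), and a strictly positive combination of them vanishes. Thus \(\min_{c\in S^\circ}\beta_c\cdot y\le-\varepsilon_0|y|\) for some \(\varepsilon_0>0\), and
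\begin{equation}
f_S(w^K(y,z))\le k_+e^{-\varepsilon_0|y|}=O(h(y)).
\label{eq:decay}
\end{equation}
The same bound holds for the original argument of \(f_S\), so the exceptional event is negligible. Lemma~\ref{lem:llt} and compactness of \(\RR^{m_S}/\Gamma\) now give \(\Delta_{K,S}=O(K^{-m_S/2}e^{-KC_S})\). Only dominant sets can contribute to \eqref{eq:main}.

\emph{Step 2: sets that survive in the limit.} Fix \((Q,\cL)\in\cP\). Call \(z\) generic if \(b_c\cdot z\ne0\) whenever \(b_c\ne0\). The vector \(G\) is generic almost surely. We claim that if \(z\) is generic and \(T\in\cI\) has \(\min_{c\in T}\omega_c(y,z)>0\), then \(T\) is dominant with \((Q_T,\cL_T)=(Q,\cL)\).

Positivity forces \(\mu_c\ge0\) on \(T\), and in particular \(\operatorname{supp}Q\subseteq\Omega_T\). For a minimizer \(\alpha\) of \(\Lambda_T\) with support \(T^\circ\),
\begin{align}
e^{-C}\ge\Lambda_T(\alpha)&\ge e^{-C}\,\EE_Q\exp\Big(\sum_c\alpha_c\xi_c\Big)\nonumber\\
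&\ge e^{-C}\exp\Big(\sum_c\alpha_c\mu_c\Big)\ge e^{-C}.
\label{eq:chain}
\end{align}
Equality holds throughout. Hence \(C_T=C\), \(\Omega_T=\operatorname{supp}Q\), \(\sum_c\alpha_c\xi_c=0\), and \(Q_T=Q\). On \(T^\circ\) this gives \(\mu_c=0\), so positivity of \(\omega_c\) requires \(b_c\cdot z\ge0\). Since \(\sum_c\alpha_cb_c=0\) and \(z\) is generic, all these \(b_c\) vanish. Thus \(\cL_T\subseteq\cL\), and minimality of \(m\) gives equality. This proves the claim.

The weights \(\omega_c\) are finite on \(T^\circ\), so \(\Psi(\omega(y,z))<\infty\) for generic \(z\). The claim also gives
\begin{equation}
\sum_{\substack{S\ \text{dominant}\\(Q_S,\cL_S)=(Q,\cL)}}f_S(\omega(y,z))=\Phi(\omega(y,z)).
\label{eq:recombine}
\end{equation}

\emph{Step 3: the limit.} Let \(S\) be dominant. If \((y_K,z_K)\to(y,z)\) with \(z\) generic, then \(w^K(y_K,z_K)\to\omega(y,z)\). By Step~2,
\[
\frac{f_S(w^K(y_K,z_K))}{h(y_K)}\longrightarrow\frac{f_S(\omega(y,z))}{h(y)}.
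\]
These ratios are uniformly bounded by \eqref{eq:decay}. Bounded functions that converge in this sense at almost every point of a weak limit have convergent integrals, by the extended mapping theorem \cite[Thm.~5.5]{Billingsley}. Along a sequence with \(\tau_K\to\tau\), Lemma~\ref{lem:llt} therefore yields
\[
(2\pi K)^{m/2}e^{KC}\Delta_{K,S}\longrightarrow\int\EE f_S(\omega(y,G))\,\sigma_\tau(dy).
\]
The integrand is continuous in \(y\) and obeys \eqref{eq:decay}, so the right side is continuous in \(\tau\). Every sequence has a subsequence along which \(\tau_K\) converges for all members of \(\cP\). Summing with \eqref{eq:recombine} proves \eqref{eq:main}, \eqref{eq:prefactor}, and boundedness of \(A_K\).

\emph{Step 4: positivity.} For dominant \(S\), let \(N=\{c\in S:\mu_c=0,\ b_c\ne0\}\), which is disjoint from \(S^\circ\). By Gordan's alternative, either some \(z\) has \(b_c\cdot z>0\) for all \(c\in N\), or \(\sum_{c\in N}\theta_cb_c=0\) for a nonzero \(\theta\ge0\).

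In the second case \(\sum_{c\in N}\theta_c\xi_c\) lies in \(\cL_S\), so it is a linear combination of the \(\xi_c\) with \(c\in S^\circ\). Move that combination to the left, add a large multiple of the strictly positive relation on \(S^\circ\), and normalize. By Lemma~\ref{lem:tilt}, the result is a minimizer that charges \(N\). This contradicts the definition of \(S^\circ\).

Hence, with positive probability, \(\min_{c\in S}\omega_c(y,G)>0\) for every \(y\). By Lemma~\ref{lem:phi}, each integral in \eqref{eq:prefactor} is positive for every \(\tau\). Continuity and compactness give \(\inf_KA_K>0\).

Finally, suppose \(W_c(d_0)\) is positive and independent of \(c\). Then all \(\xi_c(d_0)\) are equal, and a convex combination of them vanishes. Thus \(\eta(d_0)=0\) and \(\tau_K=0\) for every \(K\).

\paragraph{Proof of Corollary~\ref{cor:unique}}
The members of \(\cI\) are the pairs with different actions. For a pair, \(C_S\) is the Chernoff information and \(m_S\le1\). Suppose the two-stage receiver selects \(\widehat c\). If \(r_c(a(\widehat c))>0\), then \(\{c,\widehat c\}\in\cI\). Also \(p_cw_c\le p_{\widehat c}w_{\widehat c}\), so \(w_c\le\min\{w_c,w_{\widehat c}\}/p_c\). Its pointwise regret is therefore \(O(\Psi)=O(\Phi)\), and it is at least \(\Phi\).

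With common support, \(\Lambda_S\) is strictly convex and equals one at both endpoints. Thus \(0<t<1\), \(\xi_c=-t\iota\), \(\xi_{c'}=(1-t)\iota\), and \(m_S=1\).

Let \(\{c,c'\}\) be dominant, and suppose a third class \(c''\) has \(\mu_{c''}\ge0\). Its action differs from that of one member of the pair, say \(c\). The chain \eqref{eq:chain} for \(T=\{c,c''\}\) shows that a strictly positive combination of \(\xi_c\) and \(\xi_{c''}\) vanishes. Hence \(\xi_{c''}=\theta\xi_{c'}\) with \(\theta>0\). Both \(\EE_Qe^{\xi_{c''}}\) and \(\EE_Qe^{\xi_{c'}}\) equal \(e^C\). Since \(\xi_{c'}\) is centered and nonconstant, \(\EE_Qe^{\theta\xi_{c'}}\) is strictly increasing in \(\theta>0\). Thus \(\theta=1\) and \(W_{c''}=W_{c'}\), a contradiction.

All other classes therefore have \(\omega=0\), and distinct dominant pairs have distinct \(Q\). Taking \(\eta=\iota/\sqrt v\) in \eqref{eq:prefactor} gives \eqref{eq:pair}.

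\section{Proofs Uniform in Length}
Put \(\lambda=K/Z_L\) and \(\theta=2M|\cU|e^{-\varepsilon\lambda}\). Write \(\boldsymbol D=D_{1:K}\) and \(U=U_{1:L}\). Let \(\widetilde U\) be a conditionally independent copy of \(U\) given \(\boldsymbol D\). Link two sites where \(U\) and \(\widetilde U\) disagree if their distance is less than \(M\). Let \(\cC\) be the component containing \(i\), with \(\cC=\varnothing\) if \(U_i=\widetilde U_i\).

\begin{lemma}
\label{lem:cluster}
Exchanging \(U\) and \(\widetilde U\) on \(\cC\) preserves \(\cC\) and the law of \((\boldsymbol D,U,\widetilde U)\). Moreover \(\Pr\{|\cC|=n\}\le\theta^n\) for \(n\ge1\).
\end{lemma}

\paragraph{Proof of Lemma~\ref{lem:cluster}}
Let \(\pi\) be the posterior given \(\boldsymbol D\). It is proportional to a product of prior and pass factors, each depending on at most \(M\) consecutive sites. The disagreements seen by one factor lie entirely inside or entirely outside \(\cC\). If the exchange sends \((u,v)\) to \((u',v')\), the two values of each factor are therefore either retained or interchanged. Hence
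\begin{equation}
\pi(u)\pi(v)=\pi(u')\pi(v').
\label{eq:swap}
\end{equation}
The exchange preserves the disagreement set and is an involution. This proves the first assertion.

Fix a possible cluster \(F\) of size \(n\). On \(\{\cC=F\}\), \eqref{eq:swap} gives
\[
\pi(u)\pi(v)=\sqrt{\pi(u)\pi(u')}\sqrt{\pi(v)\pi(v')}.
\]
For fixed \(u\) and \(v_F\), the second root sums to at most one over the remaining coordinates of \(v\), by Cauchy--Schwarz. Averaging over \(\boldsymbol D\) yields
\begin{equation}
\Pr\{\cC=F\}\le\sum_{u,u'}\sqrt{p(u)p(u')}\Big[\sum_d\sqrt{W_u(d)W_{u'}(d)}\Big]^K,
\label{eq:bhatt}
\end{equation}
where \(u\) and \(u'\) differ exactly on \(F\).

At least \(n/s\) intervals of length \(s\) meet \(F\), since these intervals cover \(F\). A pinned outcome on such an interval \(I\) has probability \(\nu_sg_-g_+P(y\mid u_I)/Z_L\). Keeping only pinned outcomes gives
\begin{align*}
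1-\sum_d\sqrt{W_u(d)W_{u'}(d)}
&=\frac12\sum_d\big(\sqrt{W_u(d)}-\sqrt{W_{u'}(d)}\big)^2\\
&\ge\frac{\varepsilon n}{Z_L}.
\end{align*}
The \(K\)th power in \eqref{eq:bhatt} is thus at most \(e^{-\varepsilon\lambda n}\). By (A1), the prior terms sum to at most \(\big(\sum_{a\in\cU}\sqrt{p(U_i=a)}\big)^{2n}\le|\cU|^n\). A cluster is specified by the rank of \(i\) and \(n-1\) gaps smaller than \(M\). There are at most \(nM^{n-1}\le(2M)^n\) choices, which proves the bound.

\paragraph{Proof of Theorem~\ref{thm:uniform}}
A receiver can draw \(\widetilde U\) and use an action that is optimal for \(\widetilde U_i\). Its excess risk is at most \(r_{\max}\Pr\{\cC\ne\varnothing\}\le r_{\max}\min\{1,\sum_{n\ge1}\theta^n\}\le2r_{\max}\theta\). This is \eqref{eq:nonasymptotic}. From now on assume \(L>2\rho\).

\emph{Step 1: revealing distant states.} Let \(J=\{k:|k-i|\le R\}\cap\{1,\ldots,L\}\). Let \(\Delta^J\) be the least value of \(\EE\bar r(U_i,\widehat a)\) when the receiver also observes \(U_{J^c}\), and let \(a^*(\boldsymbol D,U_{J^c})\) attain it. Then \(\Delta^J\le\Delta_{K,L,i}\).

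An unaided receiver can use \(\widehat a=a^*(\boldsymbol D,\widetilde U_{J^c})\). On \(\{\cC\subseteq J\}\), the exchange in Lemma~\ref{lem:cluster} leaves \(\widehat a\) unchanged and replaces \(U_i\) by \(\widetilde U_i\). Therefore
\[
\EE\big[\bar r(U_i,\widehat a)\mathbf1\{\cC\subseteq J\}\big]
=\EE\big[\bar r(\widetilde U_i,\widehat a)\mathbf1\{\cC\subseteq J\}\big]\le\Delta^J,
\]
because \((\boldsymbol D,\widetilde U)\) has the law of \((\boldsymbol D,U)\). A cluster that leaves \(J\) has more than \(n_0=R/M\) sites. For \(\theta\le1/2\), it follows that
\begin{equation}
0\le\Delta_{K,L,i}-\Delta^J\le2r_{\max}\theta^{n_0+1}.
\label{eq:local}
\end{equation}

One pass covers \(i\) with probability at most \(s/Z_L\le1/2\). Hence no pass covers \(i\) with probability at least \(e^{-2s\lambda}\). On that event, \(U_i\) is independent of the data and of \(U_{J^c}\). Thus
\[
\Delta^J\ge e^{-2s\lambda}\min_a\EE\bar r(U_i,a),
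\]
and the minimum is positive by (A1). Since \(\varepsilon n_0\ge2s\), \eqref{eq:local} gives
\begin{equation}
\Delta_{K,L,i}=\big(1+O(e^{-\varepsilon\lambda})\big)\Delta^J
\label{eq:ratio}
\end{equation}
as \(\lambda\to\infty\), uniformly in \(L\) and \(i\).

\emph{Step 2: a local problem independent of length.} Call a pass \emph{near} if \(|e_1-i|\le R+M\). Endpoints are independent of the molecule. A pass that is not near covers no site of \(J\) and carries no information on \(U_J\) once \(U_{J^c}\) is known. A near pass covers only sites within distance \(\rho\) of \(i\).

Measure positions relative to \(i\). The intervals that can produce a near pass then depend only on the type \(j\), and each has probability \(\nu_{|I|}/Z_L\). A pass is therefore near with probability \(\vartheta_j/Z_L\), where \(\vartheta_j>0\) depends only on \(j\). Its conditional law depends only on \(j\) and on the states within distance \(\rho\).

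Fix the revealed states within that distance. Deciding from \(n\) near passes is an instance of \eqref{eq:excess} with state \(U_J\), and this instance does not depend on \(L\). It has three properties.
\begin{itemize}
\item It has an incompatible set, by (A1).
\item Its laws are distinct, because every pinned pass that meets \(J\) is near. Its exponent is therefore positive.
\item Some outcome has the same positive probability under every state. Indeed, at least one side of \(J\) has room for an adjacent interval of length \(s\). A pinned pass on that interval is near and does not involve \(U_J\).
\end{itemize}
By the last property, Theorem~\ref{thm:fixed} applies with a finite exponent and a constant prefactor. Average over the finitely many revealed configurations and keep the dominant terms. The excess risk from \(n\) near passes is then
\begin{equation}
\delta_j(n)=(a_j+o(1))\,n^{-m_j/2}e^{-nC_j},
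\label{eq:delta}
\end{equation}
with \(a_j>0\) and \(0<C_j<\infty\).

\emph{Step 3: averaging over coverage.} We have \(\Delta^J=\EE\delta_j(N)\), where \(N\) is binomial with parameters \(K\) and \(\vartheta_j/Z_L\). Put \(\gamma_j=\vartheta_j(1-e^{-C_j})\). Tilting the binomial law gives
\[
\Delta^J=\Big(1-\frac{\gamma_j}{Z_L}\Big)^K\EE\big[\delta_j(N')e^{N'C_j}\big],
\]
where \(N'\) is binomial with \(K\) trials and mean
\[
\bar n=\frac{K\vartheta_je^{-C_j}}{Z_L-\gamma_j}\ge\vartheta_je^{-C_j}\frac KL.
\]
The sequence \(\delta_j(n)e^{nC_j}\) is bounded. For \(\bar n\ge1\), Chernoff's inequality gives \(\Pr\{|N'-\bar n|>\bar n^{2/3}\}\le2e^{-\bar n^{1/3}/3}\). By \eqref{eq:delta}, the expectation is \((1+o(1))a_j\bar n^{-m_j/2}\), uniformly as \(K/L\to\infty\).

There are finitely many types, so \eqref{eq:ratio} proves \eqref{eq:uniform} with \(B_j=a_j(\vartheta_je^{-C_j})^{-m_j/2}\). Comparing \eqref{eq:uniform} with \eqref{eq:main} at fixed \(L\) proves \eqref{eq:identify}.

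\paragraph{Proof of Corollary~\ref{cor:long}}
For (a), the \(2\rho\) end sites contribute \(o(1)\) by \eqref{eq:nonasymptotic}. Since \(Z_L=L+O(1)\) and \(K=O(L\log L)\),
\[
\Big(1-\frac{\gamma_\star}{Z_L}\Big)^K=(1+o(1))\frac{(\log L)^{m_\star/2}e^{-x}}{L}.
\]
Also \((Z_L-\gamma_\star)/K=(1+o(1))\gamma_\star/\log L\). Summing \eqref{eq:uniform} over the interior sites proves (a).

For (b), the laws \(W_u\) have a common support. Corollary~\ref{cor:unique} and \eqref{eq:identify} give \(m_j=1\), and \eqref{eq:uniform} gives the exponent of the site average. With exact endpoints, \eqref{eq:identify} becomes
\begin{equation}
\gamma_j=\min_{u,v}\max_{0\le t\le1}\sum_I\nu_{|I|}\big[1-\Lambda_I(t)\big],
\label{eq:gamma_exact}
\end{equation}
where \(\Lambda_I(t)=\sum_yP(y\mid u_I)^{1-t}P(y\mid v_I)^t\le1\). The minimum is over sequences with different actions at a given site of type \(j\), at any length \(L>2\rho\).

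Take \(L=3\rho+1\) and the interior site \(i=\rho+1\), with a minimizing pair \((u,v)\). Delete the first \(\rho\) sites. The remaining length is \(2\rho+1\), and site \(i\) now has type \((0,\rho)\). The truncated objective vanishes at \(t=0\) and \(t=1\) and is positive between them. Let \(t\in(0,1)\) maximize it.

Every deleted term is nonnegative. Since \(s\ge2\), the interval \(I=[i-s+1,i]\) is among those deleted. It has \(u_I\ne v_I\), so (A3) and H\"older's inequality give \(\Lambda_I(t)<1\). The truncated maximum is therefore strictly smaller than the original one, and \(\gamma_{\min}\le\gamma_{(0,\rho)}<\gamma_\star\).

\end{document}
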